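\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\CC}{\mathbf C}
\newcommand{\MM}{\mathcal M}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}

\title{Uniform value in Markov decision processes with quantum signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study partially observed Markov decision processes with finitely many states and actions, in which each signal is a finite-dimensional quantum state and the decision maker has unlimited quantum memory. We prove that the uniform value exists if all signals have full rank, or if all are mixtures of one linearly independent family of pure states. Conversely, from any finite linearly dependent family of distinct pure states we build a process with these signals whose $n$-stage values do not converge. So a finite alphabet of pure states guarantees a uniform value if and only if it is linearly independent.
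\end{abstract}

\section{Introduction}

A decision maker controls a hidden Markov chain with finitely many states and actions, and receives at each stage a signal depending on the current state. Let $v_n$ be the best expected average payoff over $n$ stages. There is a {\it limit value} if $(v_n)$ converges, and a {\it uniform value} if moreover, for each $\varepsilon>0$, a single strategy is $\varepsilon$-optimal for all large $n$. We depart from the usual model on one point. The signal is a quantum state, such as a polarized photon, which can be stored and measured later together with other signals.

For classical signals, the uniform value was obtained by Blackwell (1962) when the state is observed, and by Rosenberg, Solan and Vieille (2002) in general. Renault (2011) derived it from a precompactness criterion, gave the formula $v^*=\inf_n\sup_m v_{m,n}$ recalled below, and allowed arbitrary sets of actions and signals, with finitely supported transitions. Venel and Ziliotto (2016) strengthened this to a pathwise statement. With two players the limit value may fail to exist (Ziliotto, 2016), but for one player these results suggest that finiteness of the state space is all that matters. Quantum versions of the model have been studied with a quantum hidden state and classical observations (Barry {\it et al.}, 2014; Lumbreras {\it et al.}, 2026). There, as in the classical case, the information of the decision maker is summarized by a point of a compact set. Once signals can be stored, this argument is no longer available.

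We show that the nature of the signals matters. Theorem \ref{pos} gives the uniform value, and Renault's formula, when the signals have full rank or are mixtures of one linearly independent family of pure states. This covers finite classical alphabets and all alphabets with two letters. Theorem \ref{neg} shows that every finite linearly dependent family of distinct pure states, for instance any three distinct pure states of a qubit, is the alphabet of a problem without limit value. Together they settle the question for all finite pure alphabets.

The results are stated in section 3 and proved in section 4. For existence we pass to a stationary limit, as Venel and Ziliotto do, and show that the decision maker can then give up his quantum memory at almost no cost. We use that independent states can be identified without error (Chefles, 1998), and that a weak measurement does only second order damage, as in Nagaj {\it et al.} (2016).

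For non-existence, the hidden chain forces the decision maker to run an unbounded clock. Feige and Shamir (1989) showed that a finite automaton can check an unbounded computation with two provers; here there is only one. Our tests are related to the expander test of Aharonov {\it et al.} (2014), and Kazhdan's property (T) keeps their errors from accumulating. The passage to a classical chain adapts gate teleportation (Gottesman and Chuang, 1999) and computation on authenticated data (Barnum {\it et al.}, 2002; Broadbent {\it et al.}, 2013; Aharonov {\it et al.}, 2017). That three dependent states resist selective losses is known in cryptography (Tamaki {\it et al.}, 2014). Section 5 contains comments.

\section{Model}

A problem $\Psi=(K,A,q,g,\sigma,p_0)$ consists of finite sets $K$ of states and $A$ of actions, a transition $q:K\times A\to\Delta(K)$, a payoff $g:K\times A\to[0,1]$, an initial law $p_0$, and for each $k$ a {\it signal} $\sigma(k)$. This is a positive semidefinite matrix of trace 1 on $\mathbb C^d$. It is {\it pure} if it equals $\psi\psi^*$ for a unit vector $\psi$. Pure states are called linearly independent if the corresponding vectors are. Classical signals correspond to diagonal matrices.

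The state $k_1$ has law $p_0$. At stage $t$ the decision maker receives a new system in state $\sigma(k_t)$, and obtains his action $a_t$ by an arbitrary measurement on this system and his memory. He earns the unobserved payoff $g(k_t,a_t)$, and $k_{t+1}$ is drawn from $q(\cdot|k_t,a_t)$. We describe his behavior as in Gutoski and Watrous (2007).

\begin{defi}
A plan $C$ assigns to each $h\in A^n$, $n\ge0$, a positive semidefinite operator $C(h)$ on $(\mathbb C^d)^{\otimes n}$, with $\sum_a C(ha)=C(h)\otimes I$. Its mass is the number $|C|=C(\emptyset)$. A strategy is a plan of mass 1.
\end{defi}

A state $k$ and a plan $C$ define a measure $\Pb_{k,C}$ on plays, of mass $|C|$. The history $(k_1=k,a_1,\dots,k_n,a_n)$ has weight
$$\prod_{t<n}q(k_{t+1}|k_t,a_t)\;\Tr\big[C(a_1\dots a_n)\,\sigma(k_1)\otimes\dots\otimes\sigma(k_n)\big].$$
Every sequence of measurements yields a strategy. Conversely, a strategy is carried out by keeping all signals and using, after the actions $h$, the measurement operators $C(ha)^{1/2}(C(h)\otimes I)^{-1/2}$, $a\in A$, with the inverse taken on the support. Plans of mass at most 1 form a compact metrizable set for pointwise convergence.

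For a strategy $\tau$, let $\gamma_{m,n}(\tau)$ be the expected average payoff over stages $m+1,\dots,m+n$. Put $v_{m,n}=\sup_\tau\gamma_{m,n}(\tau)$, $v_n=v_{0,n}$, and
$$v^-=\liminf_n v_n,\qquad v^+=\limsup_n v_n,\qquad \underline v=\sup_\tau\liminf_n\gamma_{0,n}(\tau).$$

\begin{defi}
$\Psi$ has a limit value if $v^-=v^+$, and a uniform value if $\underline v=v^+$.
\end{defi}

Following Renault (2011), put $v^*=\inf_n\sup_m v_{m,n}$. Since $n\sup_m v_{m,n}$ is subadditive, this infimum is a limit. Along a play, put $\gamma_\infty=\liminf_n\frac1n\sum_{t\le n}g(k_t,a_t)$. By Fatou's lemma,
\begin{equation}\label{chain}
\sup_\tau\E_{p_0,\tau}[\gamma_\infty]\le\underline v\le v^-\le v^+\le v^*.
\end{equation}

\section{Main results}

\begin{thm}\label{pos}
Assume one of the following:

a) every signal $\sigma(k)$ is positive definite;

b) there are linearly independent unit vectors $\psi_j$ such that every $\sigma(k)$ is a convex combination of the $\psi_j\psi_j^*$.

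\noindent Then all the terms of (\ref{chain}) are equal. In particular $\Psi$ has a uniform value, which is $v^*$.
\end{thm}

\begin{cor}\label{two}
The uniform value exists if the signals commute, or if $\sigma$ takes at most two values. It also exists in any problem once each $\sigma(k)$ is replaced by $(1-\eta)\sigma(k)+\eta I/d$, with $0<\eta\le1$.
\end{cor}

\noindent{\bf Proof:} The first case falls under b) and the last under a). Given two signals $\sigma_0,\sigma_1$ with sum $\Sigma$, diagonalize $\Sigma^{-1/2}\sigma_0\Sigma^{-1/2}$ in an orthonormal basis $(e_j)$ of the support of $\Sigma$. Then b) holds with $\psi_j$ proportional to $\Sigma^{1/2}e_j$. \hfill$\Box$

\begin{thm}\label{neg}
Let $\mathcal S$ be a finite, linearly dependent set of distinct pure states. There is $c>0$ such that, for every $\varepsilon>0$, some problem with all its signals in $\mathcal S$ satisfies
$$v^-\le1-c\qquad\text{and}\qquad v^+\ge1-\varepsilon.$$
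\end{thm}

The two theorems give the following characterization.

\begin{cor}\label{iff}
For a finite set $\mathcal S$ of distinct pure states, the following are equivalent:

1) every problem with signals in $\mathcal S$ has a uniform value;

2) every problem with signals in $\mathcal S$ has a limit value;

3) $\mathcal S$ is linearly independent.
\end{cor}

So three letters in dimension 2 are enough to lose the limit value, and by corollary \ref{two} two letters never are.

\section{Proof of theorems \ref{pos} and \ref{neg}}

\subsection{Proof of theorem \ref{pos}}

In case b) we add to the hidden state the index of the vector which is sent. So we may assume $\sigma(k)=\psi_{j(k)}\psi_{j(k)}^*$. Fix $\beta>0$. The proof has five steps.

\medskip\noindent{\bf Step 1. A bonus for retiring.}

For a strategy $\tau$, put $y_\tau(k)=\E_{k,\tau}[\gamma_\infty]$. Choose a finite set $\mathcal T$ of strategies such that every $y_\tau$ is within $\beta$, in the supremum norm, of some $y_{\tau'}$ with $\tau'\in\mathcal T$.

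In the auxiliary problem $\hat\Psi$, the decision maker may attach to his action an order to {\it retire} with some $\tau\in\mathcal T$. The next state $k$ is drawn as usual, and is replaced by an absorbing state with payoff $y_\tau(k)+4\beta$ and signal $\sigma(k)$. Payoffs may exceed 1, which is harmless. Clearly $\hat v^*\ge v^*$.

\medskip\noindent{\bf Step 2. A stationary limit which cannot be improved.}

A {\it family} $\CC=(C_k)$ consists of one plan for each state. Put $\Pb_\CC=\sum_k\Pb_{k,C_k}$ and $|\CC|=\sum_k|C_k|$. The continuation of a plan $C$ after the signal $\sigma$ and the action $a$ is the plan $C^{\sigma,a}(h)=\Tr_1[C(ah)(\sigma\otimes I)]$, where $\Tr_1$ is the trace over the first factor. The continuous linear map
$$(\Theta\CC)_{k'}=\sum_{k,a}q(k'|k,a)\,C_k^{\sigma(k),a}$$
shifts $\Pb_\CC$ by one stage.

A {\it modification} is a procedure which runs a given strategy as a subroutine. At each stage it receives the true signal, feeds one system to the subroutine, reads the action returned, and plays an action. It acts on plans as a continuous, linear, mass preserving map.

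We work in $\hat\Psi$. Choose $m_n$ and $\tau_n$ with $\gamma_{m_n,n}(\tau_n)\ge\hat v^*-1/n$. Let $\CC^n$ be the average of the families $\Theta^m\big((p_0(k)\tau_n)_k\big)$ over $m_n\le m<m_n+n$, and let $\hat\CC$ be a limit point of $(\CC^n)$. Then $\Theta\hat\CC=\hat\CC$, and the expected first payoff under $\hat\CC$ is at least $\hat v^*$. By the ergodic theorem, $\E_{\hat\CC}[\gamma_\infty]\ge\hat v^*$.

A modification $\MM$ can be applied to $\tau_n$ from any stage on. So the $N$-stage average payoff of $\MM\CC^n$, and hence of $\MM\hat\CC$, is at most $\sup_m\hat v_{m,N}$. By Fatou's lemma,
\begin{equation}\label{opt}
\E_{\MM\hat\CC}[\gamma_\infty]\le\hat v^*\le\E_{\hat\CC}[\gamma_\infty]\qquad\text{for every modification }\MM.
\end{equation}

\medskip\noindent{\bf Step 3. Only null sets matter.}

In steps 3 and 4 we work in $\Psi$, with a family $\CC$ such that $\Theta\CC=\CC$ and $0<|\CC|\le1$.

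\begin{lem}\label{null}
Let $\MM$ be a modification and $\eta\ge0$. Assume that $\Pb_{\mathbf D}(Z)=0$ implies $\Pb_{\MM\mathbf D}(Z)\le\eta|\mathbf D|$, for all families $\mathbf D$ and events $Z$. Then $\E_{\MM\CC}[\gamma_\infty]\ge\E_\CC[\gamma_\infty]-\eta$.
\end{lem}

\noindent{\bf Proof:} Partition $[0,1]$ into finitely many intervals $B_i$ of length at most $\alpha$. Expanding $\Theta^n$ gives $\CC=\sum_h\CC^h$, where $h$ ranges over the histories $(k_1,a_1,\dots,k_{n+1})$ and $\Pb_{\CC^h}$ is the shift of the restriction of $\Pb_\CC$ to $h$. Put $\mathbf D_i^n=\sum_h\Pb_\CC(\gamma_\infty\in B_i|h)\,\CC^h$. These families sum to $\CC$. Since $\gamma_\infty$ is shift invariant, L\'evy's zero-one law gives $\Pb_{\mathbf D_i^n}(\gamma_\infty\notin B_i)\to0$.

Take limits $\mathbf D_i$ along a subsequence. The measures $\Pb_{\mathbf D_i^n}$ converge on cylinders and are bounded by $\Pb_\CC$, so they converge on all events. Hence $\CC=\sum_i\mathbf D_i$ with $\Pb_{\mathbf D_i}(\gamma_\infty\notin B_i)=0$. The assumption gives $\E_{\MM\mathbf D_i}[\gamma_\infty]\ge\E_{\mathbf D_i}[\gamma_\infty]-(\alpha+\eta)|\mathbf D_i|$. Sum over $i$ and let $\alpha\to0$. \hfill$\Box$

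\medskip\noindent{\bf Step 4. Exhausting the memory.}

\begin{lem}\label{exh}
There exist a modification $\MM$, a stage $\ell$, a strategy $\tau$, and an event called success, known when $a_\ell$ is chosen and of mass $\pi>0$ when $\MM$ is applied to $\CC$, such that:

i) $\E_{\MM\CC}[\gamma_\infty]\ge\E_\CC[\gamma_\infty]-\beta\pi$;

ii) $\E_{\MM\CC}[y_\tau(k_{\ell+1})\,|\,\text{success}]\ge\E_{\MM\CC}[\gamma_\infty\,|\,\text{success}]-\beta$.
\end{lem}

\noindent{\bf Proof:} A {\it record} is a sequence $\omega=(\sigma_1,a_1,\dots,\sigma_\ell,a_\ell)$ of signals of $\Psi$ and actions. We write $\theta$ for the initial state, $C^\omega_\theta$ for the continuation of $C_\theta$ after $\omega$, and $c_\theta(\omega)=|C_\theta^\omega|$.

\smallskip\noindent{\it Case a).} Whenever $\sum_\theta c_\theta(\omega)>0$, let $p(\omega)\in\Delta(K)$ be proportional to $(c_\theta(\omega))_\theta$. Choose $\omega$ such that $\|p(\omega)\|_2^2$ is within $\alpha=\beta^2/|K|^3$ of its supremum. Put $\tau_\theta=C^\omega_\theta/c_\theta(\omega)$ and $\tau=\sum_\theta p_\theta(\omega)\tau_\theta$, omitting terms of mass zero.

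Fix a state $k$, and let $\omega'$ be the record of $n$ stages under $\Pb_{k,\tau}$. By Bayes' rule, $p(\omega\omega')$ is the posterior law of $\theta$ given the states and actions of these stages. Its mean is $p(\omega)$, so $\E\|p(\omega\omega')-p(\omega)\|_2^2\le\alpha$. It follows that
\begin{equation}\label{tv}
\sum_\theta p_\theta(\omega)\,\|\Pb_{k,\tau_\theta}-\Pb_{k,\tau}\|_1=\lim_n\E\|p(\omega\omega')-p(\omega)\|_1\le\sqrt{|K|\alpha}=\beta/|K|.
\end{equation}

The modification feeds the signals of $\omega$ instead of the true ones during $\ell$ stages, then feeds the true ones. It always plays the action returned. Success means that the first $\ell$ actions are those of $\omega$. Given success, $\theta$ has law $p(\omega)$; given also $\theta$ and $k_{\ell+1}=k$, the rest of the play has law $\Pb_{k,\tau_\theta}$. Summing (\ref{tv}) over $k$ proves ii).

By a) there is $b$ with $\sigma(k')\le b\,\sigma(k)$ for all $k,k'$. So $\Pb_{\MM\mathbf D}\le b^\ell\,\Pb_{\mathbf D}$, and lemma \ref{null} with $\eta=0$ proves i).

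\smallskip\noindent{\it Case b).} Let $\omega_t$ be the true record of the first $t$ stages. We have $\Pb_\CC(k_1=\theta,\omega_t=\omega)=c_\theta(\omega)w_\theta(\omega)$, where $w_\theta(\omega)$ is the probability that the chain started at $\theta$, and driven by the actions of $\omega$, emits the signals of $\omega$.

For each $\theta'$, the ratios $L_t^{\theta'}=c_{\theta'}(\omega_t)/c_\theta(\omega_t)$ and $w_{\theta'}(\omega_t)/w_\theta(\omega_t)$ are the likelihood ratios of the record under $\Pb_{\theta,C_{\theta'}}$ and $\Pb_{\theta',C_\theta}$ with respect to $\Pb_{\theta,C_\theta}$. So under the latter they converge almost surely to finite limits. Let $\theta_t$ maximize $c_{\theta'}(\omega_t)w_{\theta'}(\omega_t)$ over $\theta'$. If $\theta_t=\theta'$ infinitely often, the product of the two limits is at least 1, hence $L_\infty^{\theta'}>0$. Therefore $R_t=L^{\theta_t}_\infty/L_t^{\theta_t}$ tends to 1 almost surely.

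Suppose that after stage $t$ one switches to the strategy $C_{\theta_t}^{\omega_t}/c_{\theta_t}(\omega_t)$. The part of the new law of the play which is absolutely continuous with respect to $\Pb_\CC$ has density $R_t$. By Fatou's lemma, $\liminf_t\E_\CC[R_t\gamma_\infty]\ge\E_\CC[\gamma_\infty]$. So there exist $\ell$, a record $\omega$ of length $\ell$ and positive mass, and a strategy $\tau$, with
\begin{equation}\label{sw}
\E_\CC[y_\tau(k_{\ell+1})\,|\,\omega]\ge\E_\CC[\gamma_\infty\,|\,\omega]-\beta .
\end{equation}

The decision maker does not see the record, but he can try to certify it. Let $\psi_{j_t}$ and $a_t$ be the signals and actions of $\omega$. By independence there are vectors $f_j$ with $f_j^*\psi_i=1$ if $i=j$, and $0$ otherwise. Put $\epsilon_t=\epsilon^{2^{\ell-t}}$, with $\epsilon$ small. At stage $t\le\ell$ the modification measures the signal with the two operators
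$$\sqrt{\epsilon_t}\,\psi_{j_t}f_{j_t}^*\qquad\text{and}\qquad(I-\epsilon_tf_{j_t}f_{j_t}^*)^{1/2},$$
feeds the resulting system to the subroutine, and plays the action returned. It stops interfering after stage $\ell$, or as soon as the second outcome occurs or the action differs from $a_t$. Success means that neither happens. The first outcome has probability $\epsilon_t$ on $\psi_{j_t}$, leaves this vector unchanged, and never occurs on the other signals. So $\pi=\Pb_\CC(\omega)\,\epsilon_1\cdots\epsilon_\ell$, the law given success is $\Pb_\CC(\cdot|\omega)$, and ii) is (\ref{sw}).

If the second outcome never occurs, the subroutine gets the true signals. If it occurs at stage $t$, one true signal $\psi$ is replaced by $\psi+\zeta$ with $\|\zeta\|=O(\epsilon_t)$, and $(\psi+\zeta)(\psi+\zeta)^*\le2\psi\psi^*+2\zeta\zeta^*$. So lemma \ref{null} applies with
$$\eta=O\Big(\sum_{t\le\ell}\epsilon_1\cdots\epsilon_{t-1}\epsilon_t^2\Big).$$
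Since $\epsilon_t=\epsilon\,\epsilon_{t+1}\cdots\epsilon_\ell$, we get $\eta=O(\epsilon\pi)$ as $\epsilon\to0$. This proves i). \hfill$\Box$

\medskip\noindent{\bf Step 5. Conclusion.}

We claim that all the mass of $\hat\CC$ lies on the absorbing states added in step 1. Suppose not. By stationarity, retirement has probability zero from the other states. So erasing the retirement orders from $(\hat C_k)_{k\in K}$ gives a nonzero invariant family $\CC$ of $\Psi$, with the same law.

Consider the modification which erases these orders, applies the $\MM$ of lemma \ref{exh}, and upon success retires with an element of $\mathcal T$ whose vector is within $\beta$ of $y_\tau$. It does not affect the payoffs from the absorbing states. It increases the expectation of $\gamma_\infty$ by at least $(4\beta-3\beta)\pi>0$. This contradicts (\ref{opt}) and proves the claim.

So for some $n$ and some stage, the absorbing states contribute at least $\hat v^*-\beta$ to the expected payoff of $\tau_n$ at that stage. In $\Psi$, follow $\tau_n$, and when it retires with $\tau$, start $\tau$ afresh. This gives $\E[\gamma_\infty]\ge\hat v^*-5\beta\ge v^*-5\beta$. As $\beta$ is arbitrary, theorem \ref{pos} follows from (\ref{chain}). \hfill$\Box$

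\subsection{Proof of theorem \ref{neg}}

Fix a deterministic finite automaton with two stacks of bits, initially filled with zeros. At each {\it round} it reads both top bits, performs one push or pop, and changes state. Its states are colored 0 or 1. We require that the successive colors $c_1,c_2,\dots$ satisfy
\begin{equation}\label{clock}
\liminf_N\frac1N\sum_{t\le N}c_t=0,\qquad\limsup_N\frac1N\sum_{t\le N}c_t=1 .
\end{equation}
Since two stacks simulate a Turing tape, it suffices to count in binary up to $2^{j^2}$ for $j=1,2,\dots$, and to change color with $j$.

The hidden chain will store the state of the automaton, and the decision maker will have to report the top bits. Steps 1 to 3 build a machine with finitely many qubits which checks these reports. Steps 4 and 5 replace it by a classical chain with signals in $\mathcal S$. Constants never depend on the round or on the strategy.

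\medskip\noindent{\bf Step 1. Stacks as representations of a group.}

Let $F$ be the field with 32 elements, and $\chi:F\to\{\pm1\}$ an additive character with $\chi(1)=-1$. A {\it heap} consists of a finite-dimensional $F$-vector space $V$, a linear map $N:V\to V$, a linear form $o$, and two vectors $b_1,b_2$. Stack $i$ is the sequence $(o(N^jb_i))_{j\ge0}$. Initially $V=0$. A pop replaces $b_i$ by $Nb_i$. To push $a$ on stack $i$, put
$$V'=V\oplus F,\quad N'(v,y)=(Nv+yb_i,0),\quad o'(v,y)=o(v)+ay,\quad b_i'=(0,1),$$
and keep the other vector.

A heap defines five groups of unitaries on $M=\ell^2(V^3)$. With $\alpha,\beta\in F$, they act on the basis vectors $(x_1,x_2,x_3)$ as follows:
$$\begin{array}{ll}
h_1(\alpha,\beta)\text{ adds }(\alpha+\beta N)x_2\text{ to }x_1,&h_2(\alpha)\text{ adds }\alpha x_3\text{ to }x_2,\\
h_3(\alpha)\text{ adds }\alpha x_1\text{ to }x_3,&h_4(\alpha,\beta)\text{ adds }\alpha b_1+\beta b_2\text{ to }x_1,\\
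h_5(\alpha)\text{ multiplies by }\chi(\alpha\,o(x_1)).&
\end{array}$$
Let $H_1,\dots,H_5$ be the parameter spaces, each equal to $F$ or $F^2$. Let $\Gamma$ be their free product modulo the following relations, for $i\ne j$, $g\in H_i$, $h\in H_j$, $\alpha\in F$: the commutator $[g,h]$ commutes with $H_i$ and $H_j$, and $[\alpha g,h]=[g,\alpha h]$.

Every heap gives a representation $u$ of $\Gamma$. Indeed, the only noncommuting pairs are $(1,2)$, $(2,3)$, $(1,3)$, $(3,4)$, $(1,5)$, $(4,5)$. Their commutators respectively add a linear function of $x_3$ to $x_1$, of $x_1$ to $x_2$, of $x_2$ to $x_3$, translate $x_3$, multiply by a character of $x_2$, and multiply by a sign. The relations are immediate in each case.

Let $S$ be the set of binary strings of a fixed length, with a map onto $\bigcup_iH_i$ sending $0$ to the identity. A word $w$ over $S$ has a product in $\Gamma$, and a unitary $u_w$. We pad words with zeros, and also write $0$ for the null word. We need two properties.

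First, the commutators $z_1=[h_4(1,0),h_5(1)]$ and $z_2=[h_4(0,1),h_5(1)]$ act as the scalars $\chi(o(b_1))$ and $\chi(o(b_2))$. So they give the top bits.

Second, after an operation the new space is $M'=M\otimes\ell^2(\Xi)$, where $\Xi=F^3$ for a push and $\Xi$ is a point for a pop. For $s\in S$ and $y\in\Xi$,
\begin{equation}\label{upd}
u'_s(\xi\otimes\ket y)=\pm\,u_w\xi\otimes\ket{y'}\qquad\text{for all }\xi\in M,
\end{equation}
where the sign, the word $w$ and $y'$ depend only on $s$, $y$ and the operation. For a push this is read from the formulas; the term $\beta y_2b_i$ in $h_1'$ is produced by $h_4$. For a pop, start with the translation of $x_1$ by $\alpha b_i$, and take successive commutators with $h_3(1)$, $h_2(1)$ and $h_1(0,1)$. This gives the translation of $x_1$ by $\alpha Nb_i$. In all cases $w$ has length at most 23.

The next lemma is an instance of the criterion of Ershov and Jaikin-Zapirain (2010).

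\begin{lem}\label{T}
There is $\rho_0<1$ such that, in every unitary representation of $\Gamma$, the operator $\avg_{s\in S}u_s$ has norm at most $\rho_0$ on the orthogonal complement of the invariant vectors. In particular $\Gamma$ has property (T).
\end{lem}

\noindent{\bf Proof:} Put $P_i=\avg_{h\in H_i}u_h$, $Q_i=I-P_i$ and $a=32^{-1/2}$. The group generated by $H_i$ and $H_j$ is finite. In an irreducible representation of it, the commutators $[g,h]$ are scalars. If they all equal 1, then $Q_i$ and $Q_j$ commute. Otherwise, the $h\in H_j$ such that $u_h$ commutes with $H_i$ form a proper $F$-subspace, and $P_iu_hP_i=0$ for all other $h$. Then $\|P_iP_j\|\le a$, so $Q_i+Q_j\ge1-a$ and $(Q_i+Q_j)^2\ge(1-a)(Q_i+Q_j)$.

In both cases $Q_iQ_j+Q_jQ_i\ge-a(Q_i+Q_j)$. So $Q=\sum_iQ_i$ satisfies $Q^2\ge(1-4a)Q$, and $4a<1$. Hence every unit vector orthogonal to the invariant ones is moved at least a fixed distance by some $u_s$. Since $u_0=I$, the lemma follows. \hfill$\Box$

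\medskip
We need a local version, which we get by a limit argument in the manner of Shalom (2000). Let $B_L\subset\Gamma$ be the set of products of words of length $L$. For a map $f$ from $B_{L+1}$ to a Hilbert space, put $\bar f(g)=\avg_sf(gs)$ and
$$\nabla f=\big(\avg_s\|f(s)-f(1)\|^2\big)^{1/2},$$
$$\eta(f)=\max_{s\in S,\ g,h\in B_L}\big|\,\|f(sg)-f(sh)\|-\|f(g)-f(h)\|\,\big|.$$
For $g\in B_j$ with $j\le L$ we have $\|f(gs)-f(g)\|\le\|f(s)-f(1)\|+j\eta(f)$. So for some constants $\kappa_j$ independent of $L$,
\begin{equation}\label{tri}
\|f(g)-f(1)\|\le\kappa_j(\nabla f+\eta(f))\qquad(g\in B_j,\ j\le L+1).
\end{equation}

\begin{lem}\label{loc}
There exist $L\ge23$ and $\rho<1$ such that $\nabla\bar f\le\rho\nabla f+L\eta(f)$ for all such $f$.
\end{lem}

\noindent{\bf Proof:} Fix $\rho\in(\rho_0,1)$. Suppose that for each $L\ge 23$ some $f_L$ violates the inequality, and normalize $\nabla\bar f_L=1$. Then $\nabla f_L\le1/\rho$ and $\eta(f_L)\le1/L$. By (\ref{tri}), a subsequence of the kernels $\|f_L(g)-f_L(h)\|^2$ converges pointwise. The limit is left invariant and conditionally of negative type. So it equals $\|f(g)-f(h)\|^2$ for an orbit $f$ of an affine isometric action on a real Hilbert space. By Delorme's theorem, every such action of a group with property (T) has a fixed point (for both facts see Bekka {\it et al.}, 2008, sections 2.10 and 2.12).

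So we may take $f(g)=u_g\xi$ for an orthogonal representation $u$. The operator $P=\avg_su_s$ is symmetric, since $u_s^2=I$. We have $(\nabla f)^2=2\langle(I-P)\xi,\xi\rangle$ and $\bar f(g)=u_gP\xi$. Lemma \ref{T} gives $\nabla\bar f\le\rho_0\nabla f$. Both sides are continuous functions of finitely many distances, so $1\le\rho_0/\rho$, a contradiction. \hfill$\Box$

\medskip\noindent{\bf Step 2. A machine with finitely many qubits.}

The machine holds the state of the automaton and a quantum register with basis $S^L$, called the {\it window}. Initially the window is in uniform superposition. Rejection ends the process. There are three operations.

$\bullet$ {\it Query.} The machine prepares $|S|^{-1/2}\sum_s\ket s\ket s$ and sends the second register. It gets a register back, subtracts $s$ from it, measures it, and rejects unless the result is 0. The first register is added at the left of the window.

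$\bullet$ {\it Test of $i=\pm i'$}, for two distinct basis vectors. The machine measures the involution which exchanges $\ket i$ and $\pm\ket{i'}$ and fixes the other basis vectors. It rejects unless the result is 1. Tests of the form $i=i$ are skipped.

$\bullet$ {\it Discard.} A register is never used again.

\smallskip\noindent A round has four phases. The integer $m$ is chosen in step 3.

\smallskip
(R1) The decision maker reports top bits $t_1,t_2$. The machine tests $z_i=(-1)^{t_i}0$ for $i=1,2$. The automaton then moves, which determines an operation.

(R2) The machine prepares $|\Xi|^{-1/2}\sum_y\ket y\ket y$ and sends the second register. It makes a query, and tests $(s,0,y)=\pm(0,w,y')$ for each relation (\ref{upd}). It discards the old window and $y$.

(R3) $L-1$ times, it makes a query and tests $w=w'$ for all pairs of words in the window with the same product in $\Gamma$.

(R4) $m$ times, it does the same and then discards the rightmost letter.

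\smallskip
The {\it honest} decision maker holds the space $M$ of the current heap, reports the truth, and enlarges $M$ with the register received in (R2). In a query he applies $u_s$ to $M$, controlled by the register $s$, and returns this register. From (R2) on he uses the new heap. By step 1 he is never rejected.

\medskip\noindent{\bf Step 3. Errors do not accumulate.}

We follow the unnormalized vector corresponding to no rejection. The decision maker has an arbitrary Hilbert space $\mathcal H$, and may apply any linear contraction to $\mathcal H$ and the messages. Let $E$ be the space of the discarded registers, including a copy of all reports.

We define inductively a subspace $E_0$ of $E$, identified with the dual of the true space $M$. Initially $E=E_0=\mathbb C$. Let $\Pi$ be the orthogonal projection on $E_0$. A vector $\psi=\Pi\psi$ is a family $(Y_w)$ of operators $M\to\mathcal H$ indexed by the window, with $\|\psi\|^2=\avg_w\|Y_w\|^2$ for the Hilbert--Schmidt norm. Put
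$$X_w=Y_wu_w^*,\qquad\bar X=\avg_wX_w,\qquad e(\psi)=\big(\avg_w\|X_w-\bar X\|^2\big)^{1/2}.$$
So $e$ is a seminorm bounded by the norm. The operations act as follows.

$\bullet$ A query gives $Y_{sw}=W_sY_w$, for some contractions $W_s$.

$\bullet$ The pair prepared in (R2) replaces $Y_w$ by $|\Xi|^{-1/2}Y_w\otimes I$ and $u_w$ by $u_w\otimes I$. The register $y$ is counted in $E_0$, and $e$ is unchanged. During (R2), $u_{sw}$ stands for $u_s'u_w$.

$\bullet$ When a report is recorded, $E_0$ is restricted to the true report.

$\bullet$ When a right factor $l$ of the window is discarded, the new $\mathcal H\otimes E_0$ is the space of families $(Yu_l)_l$, each identified with $Y$. This does define a subspace of the new $E$, since right multiplication acts on $E_0$ only. Projecting on it replaces $X_{wl}$ by $\avg_lX_{wl}$. So the projection does not increase $e$, and removes a vector of norm at most $e$.

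\smallskip
Later operations do not touch discarded registers. Hence removed components remain orthogonal to one another and to the component we follow, and their losses of squared norm add up.

\begin{lem}\label{round}
There exist $m$ and $C$ with the following property. Let $\mathcal A$ be the contraction describing one round, and let $\Pi'$ be the projection at its end. For $\psi=\Pi\psi$, put $\delta^2=\|\psi\|^2-\|\mathcal A\psi\|^2$. Then
$$e(\Pi'\mathcal A\psi)\le\tfrac12e(\psi)+C\delta,\qquad\|(I-\Pi')\mathcal A\psi\|\le C(e(\psi)+\delta).$$
\end{lem}

\noindent{\bf Proof:} Write $e=e(\psi)$. The constants in $O(\cdot)$ do not depend on $m$. Contractions on $\mathcal H$ between queries can be absorbed in the next query, and a final one increases neither left-hand side. A test moves the vector by at most $\delta$, and the tested relation holds up to $O(\delta)$. So after the tests following a query, the vector has moved by $O(\delta)$ and all these relations hold up to $O(\delta)$.

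In (R1), each report corresponds to a contraction on $\mathcal H$, which does not increase $e$. For a false report, the test gives $X_{z_i}=-X_0+O(\delta)$, so the whole branch has norm $O(e+\delta)$. We now follow the true report.

Before the query of (R2), $Y_w=\bar Xu_w+O(e+\delta)$. After it, $Y_{sw}=W_s\bar Xu_w+O(e+\delta)$. The tests and (\ref{upd}) give $W_s\bar X=W_0\bar Xu'_s+O(e+\delta)$. Therefore $Y_{sw}=W_0\bar Xu'_su_w+O(e+\delta)$. Each query of (R3) is handled in the same way, using the tests $s00\dots0=0s0\dots0$. So at the start of (R4), the seminorm and the removed components are $O(e+\delta)$.

Consider one iteration of (R4), starting from $(X_w)_{w\in S^L}$. Put $(\nabla X)^2=\avg_s\|X_{0\dots0s}-X_0\|^2$. After the query and the tests, the new family $(\tilde X_{sw})$ satisfies
$$\tilde X_{sw}=W_sX_wu_s^*+O(\delta)=f(sw)+O(\delta)$$
for some function $f$ on $B_{L+1}$. The loss in the query gives $\|(I-W_s^*W_s)^{1/2}X_w\|=O(\delta)$. So for all $s,w,w'$,
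$$\|W_s(X_w-X_{w'})\|=\|X_w-X_{w'}\|+O(\delta).$$
Comparing $s$ with $0$, we get $\eta(f)=O(\delta)$ and $\nabla f=\nabla X+O(\delta)$. By (\ref{tri}), the seminorm $e$ of $\tilde X$ is $O(\nabla X+\delta)$. This bounds both the component removed by the discard and the seminorm after it. The family after the discard is $X'_w=\bar f(w)+O(\delta)$. By lemma \ref{loc},
$$\nabla X'\le\rho\nabla X+O(\delta).$$

After $m$ iterations the seminorm is therefore $O(\rho^{m-1}e+\delta)$, and each removed component is $O(e+\delta)$. Choose $m$ large, then $C$. \hfill$\Box$

\medskip\noindent{\bf Step 4. A classical controller.}

The machine can be built exactly from fresh qubits, measurements, and the gates $X$, $Z$, Hadamard, CNOT and CCZ. Indeed these gates realize all signed permutations of a basis. An involution is measured by applying it under the control of a qubit $\ket+$, and measuring this qubit in the basis $\ket\pm$.

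The gate CCZ multiplies $\ket v$ by $(-1)^{v_1v_2v_3}$. To apply it, take an ancilla proportional to $\sum_v(-1)^{v_1v_2v_3}\ket v$, add the data to it, and measure it. The outcome is uniform and independent of the data, so it can be announced. A quadratic sign remains, which is corrected with the other gates.

To send a qubit, the machine may teleport it through half of an EPR pair supplied by the decision maker, and announce the outcome. This gives him no new power, since he could perform the teleportation himself on receiving the qubit.

A round thus becomes a bounded sequence of {\it moves}. In a move the machine, with memory $D$, receives a block of qubits $B$ and adds an ancilla proportional to an integer vector. It applies a circuit $U$ of $X$, $Z$, Hadamard and CNOT gates. It measures and announces some qubits, discards others, and keeps the rest, $D'$. The ancilla, $U$ and the decision to reject depend only on a bounded amount of public data. Recall that such circuits send Pauli operators $X^aZ^b$ to Pauli operators by conjugation, up to sign.

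To a move we associate a circuit $\mathcal U$ with three input blocks In, $B$, Out. The blocks In and Out have two more qubits than $D$ and $D'$. The ancillas of $\mathcal U$ are that of the move, two {\it traps} $\ket0\ket+$, and two registers $G_{\rm in},G_{\rm out}$ in uniform superposition over the invertible binary matrices of the sizes of In and Out. A matrix acts by $\ket v\mapsto\ket{Gv}$. The circuit has three parts.

1) Apply $G_{\rm in}^{-1}$ to In, regard the result as $D$ followed by two old traps, and apply Hadamard to the second of these.

2) Apply $U$.

3) Apply $G_{\rm out}$ to $D'$ and the new traps. Rotate this block together with Out from the Bell basis to the computational basis.

\noindent Adding the ancillas and applying $\mathcal U$ is an isometry $\iota:\xi\mapsto\sum_x(\varphi_x^*\xi)\ket x$. Each $\varphi_x$ is a real multiple of an integer vector. The string $x$ lists $G_{\rm in}$, $G_{\rm out}$, two trap bits, the announced and discarded bits, and a Bell outcome, viewed as a Pauli operator.

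The classical controller keeps from the previous move only the public data, the matrix $G=G_{\rm out}$ and the Bell outcome $p$. It performs a move as follows.

\smallskip
(M1) It draws $x$ with probability proportional to $\|\varphi_x\|^2$, and gives the state $\varphi_x$ to the decision maker.

(M2) It announces $\Delta=G_{\rm in}G^{-1}$. The decision maker answers with a Pauli operator $P$ on In and $B$.

(M3) For the drawn $G_{\rm in},G_{\rm out}$, the operator $\mathcal U(\Delta p\Delta^{-1})P\,\mathcal U^{-1}$ is a Pauli operator. The controller flips the bits of $x$ which this operator flips. It rejects if a trap bit is 1. Otherwise it announces and rejects as in the move.

\smallskip\noindent In the very first move there is no block In, and the initial window is an ancilla.

To analyze the controller we represent each of its random draws by a register in superposition, and its computations by permutations of the basis. This changes no probability, and neither does inserting signs which depend on these registers. Then (M1) creates a multiple of $\sum_x\ket x\varphi_x$. This is the image under $\iota$ of blocks In, $B$, Out maximally entangled with the decision maker. We view $x$ through $\mathcal U^{-1}$, so that (M3) applies $(\Delta p\Delta^{-1})P$ and then $\mathcal U$. We also postpone part 3 of $\mathcal U$ to the next move, as nothing uses its result earlier.

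Between moves the controller then holds $D'$, as the machine does, together with $G_{\rm out}$ and the traps. Let $J$ be the projection on the prescribed state of these last ancillas. Registers discarded by the machine go to $E$. All the others, including Out, are counted in $\mathcal H$.

Within a move, apply $P$ and then $\Delta^{-1}$ to In. The pair formed by the previous Out and this block has an orthonormal basis $(I\otimes Q)\,$EPR, indexed by the Pauli operators $Q$. We decompose the vector according to $Q$.

\begin{lem}\label{auth}
Suppose that all ancillas are in their prescribed states. On the component $Q=I$, the controller performs exactly the move of the machine, preceded by an operation on $\mathcal H$. The total squared norm of the other components is at most twice the mass rejected by the traps.
\end{lem}

\noindent{\bf Proof:} Given $\Delta$, which is uniform, the matrix registers are in a state proportional to $\sum_G\ket G\ket{\Delta G}$, independent of everything else. We have $G_{\rm in}^{-1}(\Delta p\Delta^{-1})P=G^{-1}p\Delta^{-1}P$. So the controller applies $G$ to $D$ and the traps, teleports the result through the pair, and applies $G^{-1}$.

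Teleportation through $(I\otimes Q)\,$EPR applies $Q$. It leaves the register $p$ in a multiple of $\sum_p\pm\ket p$, where the sign tells whether $p$ and $Q$ commute. These vectors are orthogonal for distinct $Q$. So the components do not interfere, and $Q=X^aZ^b$ acts on $D$ and the traps as $X^{G^{-1}a}Z^{G^{\sf T}b}$. For $Q=I$ this is the identity. If $a\ne0$, then $G^{-1}a$ is uniform among nonzero vectors, and the first trap is flipped with probability at least $1/2$. If $b\neq0$, the same holds for the second trap. \hfill$\Box$

\medskip
The honest decision maker applies $\Delta$ to his half of the previous Out. He teleports it into In, teleports his message into $B$, and announces the outcome $P$. Then $Q=I$, and he is never rejected.

\medskip\noindent{\bf Step 5. Using only the signals of $\mathcal S$.}

Take a minimal dependent subset of $\mathcal S$, and scale its vectors so that $\psi_0+\dots+\psi_r=0$. Since the states are distinct, $r\ge2$. Call {\it product} a tensor product of $n$ of these vectors, and let $\mathcal W_n$ be the span of the products.

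\begin{lem}\label{real}
For any finite set of integer vectors in $\mathbb C^k$, there exist $n$ and a linear surjection $\Lambda:\mathcal W_n\to\mathbb C^k$ such that each of these vectors is the image of a product, and $\ker\Lambda$ is spanned by products.
\end{lem}

\noindent{\bf Proof:} Take in each factor the quotient by $\psi_3,\dots,\psi_r$. The kernel is spanned by products. In the quotient, the products of $\psi_0,\psi_1$ form a basis indexed by the cube $\{0,1\}^n$. The products of $\psi_0,\psi_1,\psi_2$ are, up to sign, the indicator vectors of the subcubes.

Call a labelling $\lambda:\{0,1\}^n\to\mathbb Z^k$ admissible if the linear map it defines is onto and has a kernel spanned by subcubes. Labelling $k$ vertices by the basis vectors and the others by 0 is admissible. Given an admissible $\lambda$ and a set $Z$ of vertices, label $\{0,1\}^{n+2}$ by
$$(b,0,0)\mapsto\lambda(b),\qquad(b,1,0)\mapsto-\lambda(b)\ \text{ for }b\in Z,\qquad(0,1,1)\mapsto\sum_{b\in Z}\lambda(b),$$
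and by 0 elsewhere. The kernel contains the old subcubes, the remaining vertices, the edges $\{b\}\times\{0,1\}\times\{0\}$ for $b\in Z$, and $\{0,1\}^n\times\{1\}\times\{0,1\}$. Modulo these, every vertex is a combination of old ones, so they span the kernel. Thus labels can be negated, hence duplicated, and added. This produces any finite set of integer vectors. \hfill$\Box$

\medskip
Apply the lemma to integer vectors proportional to the nonzero $\varphi_x$. We get multiples $w_x$ of products with $\Lambda w_x=\varphi_x$, and a finite set of products $\nu$ spanning $\ker\Lambda$, which we call {\it decoys}.

We replace (M1) by a {\it delivery}. The controller draws one of the vectors $w_x$ or $\nu$, with probability proportional to its squared norm, and emits its $n$ letters. The decision maker answers ``again'', and a new independent draw is made, or ``keep''. Keeping a decoy leads to rejection. The honest decision maker measures with a small multiple of $\Lambda$ as the operator for ``keep''. He never keeps a decoy, and after a geometric number of trials he obtains exactly the result of (M1).

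For an arbitrary strategy, let $W$ be the operator for ``keep'' at some trial, and $\xi$ the vector before this trial. Up to a common factor, the accepted and rejected vectors are
$$\sum_x\ket x\,W(w_x\otimes\xi)\qquad\text{and}\qquad\sum_\nu\ket\nu\,W(\nu\otimes\xi).$$
Let $\Lambda^+$ be a right inverse of $\Lambda$. Each $w_x-\Lambda^+\varphi_x$ is a fixed combination of decoys, and $\sum_x\ket xW(\Lambda^+\varphi_x\otimes\xi)$ has its register $x$ in the range of $\iota$. Different numbers of trials give orthogonal vectors. So for the whole delivery,
\begin{equation}\label{del}
\|(I-\iota\iota^*)(\text{accepted vector})\|=O(\|\text{rejected vector}\|).
\end{equation}
The registers of abandoned trials are counted in $\mathcal H$. Since the draws depend only on public data, a delivery acts on $\mathcal H$ alone and outputs the register $x$.

Finally, a bit is announced by emitting $\psi_0$ or $\psi_1$ until the decision maker acknowledges it. He can identify it without error, with a fixed positive probability at each stage. When bounding his payoff we may give him the bit directly.

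The controller now has finitely many states, receives finitely many actions, and emits only signals in $\mathcal S$. Under honest play it never rejects, and the expected duration of a round is at most some constant $\kappa$.

\medskip\noindent{\bf Step 6. Conclusion.}

\begin{lem}\label{sound}
There is $c>0$ such that, under every strategy, the probability that some round with a false report is completed is at most $1-c$.
\end{lem}

\noindent{\bf Proof:} We stop the process when such a round is completed. Let $\mathcal R_t$ be the contraction mapping the vector at the start of round $t$ to the vector at its completion, with all durations summed orthogonally. Let $\xi_1$ be the initial vector, and $\Pi_{t+1}$ the projection of step 3 after round $t$. Put
$$\xi_{t+1}=\Pi_{t+1}\mathcal R_t\xi_t,\qquad l_t=\|(I-\Pi_{t+1})\mathcal R_t\xi_t\|,\qquad\delta_t^2=\|\xi_t\|^2-\|\mathcal R_t\xi_t\|^2.$$
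So $\delta_t^2$ is the mass of $\xi_t$ which is rejected or never completes the round. We have $\sum_t(l_t^2+\delta_t^2)\le1$. Since the removed components remain orthogonal, the probability to be bounded is at most $\sum_tl_t^2$.

Put $j_t=\|(I-J)\xi_t\|$ and $e_t=e(J\xi_t)$, so that $j_1=e_1=0$. On the range of $\iota$ all ancillas of a move are in their prescribed states. So (\ref{del}), applied to the last move of round $t$, gives $j_{t+1}=O(\delta_t)$.

Now insert projections into round $t$: $J$ at the start, and in each move $\iota\iota^*$ after the delivery and then the projection on $Q=I$. By lemma \ref{auth}, the modified round is $J$ followed by a round $\mathcal A$ of the machine, played against contractions.

The first projection removes a vector of norm $j_t$. By (\ref{del}) and lemma \ref{auth}, each later one removes at most a constant times the norm which the unmodified move would reject from the current vector. For a contraction $\mathcal R$, the loss $(\|\xi\|^2-\|\mathcal R\xi\|^2)^{1/2}$ is a seminorm bounded by $\|\xi\|$. So this rejected norm is at most $\delta_t$ plus the current distance between the two runs. The number of moves is bounded, and induction gives
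$$\|\mathcal R_t\xi_t-\mathcal AJ\xi_t\|=O(\delta_t+j_t),\qquad\|J\xi_t\|^2-\|\mathcal AJ\xi_t\|^2=O\big((\delta_t+j_t)^2\big).$$
By lemma \ref{round},
$$e_{t+1}\le\tfrac12e_t+O(\delta_t+j_t),\qquad l_t=O(e_t+\delta_t+j_t).$$
Taking $\ell^2$ norms in $t$, we obtain $\sum_tl_t^2\le C'\sum_t\delta_t^2$ for a constant $C'$. Hence $\sum_tl_t^2\le C'/(1+C')$. \hfill$\Box$

\medskip
Fix a large square integer $T$. The problem $\Psi$ runs the controller, and after each completed round waits for $T$ stages, emitting a fixed signal. The payoff is the color of the automaton during these waiting stages. It is 0 at all other stages, and forever after a rejection. The constants $c$ and $\kappa$ do not depend on $T$.

The first $NT$ stages meet at most $N$ waiting periods. Unless a false report has been accepted, their colors are the true ones. So
$$v_{NT}\le1-c+\frac1N\sum_{t\le N}c_t,$$
and $v^-\le1-c$ by (\ref{clock}).

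Under honest play, by Markov's inequality, the first $N$ rounds use at most $N\sqrt T$ stages other than waiting stages with probability at least $1-\kappa/\sqrt T$. So
$$v_{N(T+\sqrt T)}\ge\Big(1-\frac\kappa{\sqrt T}\Big)\frac T{T+\sqrt T}\cdot\frac1N\sum_{t\le N}c_t .$$
By (\ref{clock}), $v^+\ge1-\varepsilon$ for $T$ large. This proves theorem \ref{neg}. \hfill$\Box$

\section{Comments}

\begin{rem} Storage is essential. \rm
Suppose that each signal must be measured on arrival, with finitely many outcomes. Take as an action a measurement together with a map from its outcomes to $A$. This is a classical problem with a finite set of states and an infinite set of actions. So it has a uniform value whatever the signals, by theorem 6.2 of Renault (2011).
\end{rem}

\begin{rem} Precompactness. \rm
Any problem $\Psi$ is a deterministic dynamic programming problem, whose state is the joint state of the chain and the memory, together with the last expected payoff. Theorem 3.10 of Renault (2011) gives a limit value when the value functions form a precompact set for the uniform norm. In the examples of theorem \ref{neg} with $\varepsilon<c$ this set is therefore not precompact, although $K$, $A$ and $\mathcal S$ are finite. The proof of theorem \ref{pos} uses only pointwise compactness of plans.
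\end{rem}

\begin{rem} Mixed alphabets. \rm
Corollary \ref{iff} concerns pure alphabets. For mixed ones our results leave a gap. For instance, neither theorem applies in general to a noiseless classical signal accompanied by a quantum signal of full rank. We do not know a criterion for arbitrary finite alphabets.
\end{rem}

\section*{References}
\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aharonov, D., Ben-Or, M., Eban, E. and U. Mahadev (2017): Interactive proofs for quantum computations. arXiv:1704.04487.

Aharonov, D., Harrow, A., Landau, Z., Nagaj, D., Szegedy, M. and U. Vazirani (2014): Local tests of global entanglement and a counterexample to the generalized area law. Proceedings of FOCS 2014.

Barnum, H., Cr\'epeau, C., Gottesman, D., Smith, A. and A. Tapp (2002): Authentication of quantum messages. Proceedings of FOCS 2002.

Barry, J., Barry, D. and S. Aaronson (2014): Quantum partially observable Markov decision processes. Physical Review A, 90, 032311.

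Bekka, B., de la Harpe, P. and A. Valette (2008): Kazhdan's Property (T). Cambridge University Press.

Blackwell, D. (1962): Discrete dynamic programming. Annals of Mathematical Statistics, 33, 719--726.

Broadbent, A., Gutoski, G. and D. Stebila (2013): Quantum one-time programs. Proceedings of CRYPTO 2013.

Chefles, A. (1998): Unambiguous discrimination between linearly independent quantum states. Physics Letters A, 239, 339--347.

Ershov, M. and A. Jaikin-Zapirain (2010): Property (T) for noncommutative universal lattices. Inventiones Mathematicae, 179, 303--347.

Feige, U. and A. Shamir (1989): Multi-oracle interactive protocols with space bounded verifiers. Proceedings of Structure in Complexity Theory 1989.

Gottesman, D. and I. Chuang (1999): Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. Nature, 402, 390--393.

Gutoski, G. and J. Watrous (2007): Toward a general theory of quantum games. Proceedings of STOC 2007.

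Lumbreras, J., Huang, R.C., Hu, Y., Fanizza, M. and M. Gu (2026): Reinforcement learning for quantum processes with memory. arXiv:2603.25138.

Nagaj, D., Sattath, O., Brodutch, A. and D. Unruh (2016): An adaptive attack on Wiesner's quantum money. Quantum Information and Computation, 16, 1048--1070.

Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical Society, 13, 309--330. Numbering as in arXiv:0803.2758.

Rosenberg, D., Solan, E. and N. Vieille (2002): Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics, 30, 1178--1193.

Shalom, Y. (2000): Rigidity of commensurators and irreducible lattices. Inventiones Mathematicae, 141, 1--54.

Tamaki, K., Curty, M., Kato, G., Lo, H.-K. and K. Azuma (2014): Loss-tolerant quantum cryptography with imperfect sources. Physical Review A, 90, 052314.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008.

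Ziliotto, B. (2016): Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. Annals of Probability, 44, 1107--1133.

\end{document}
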